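# Narrow Backups for Recoverable Robust Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the k-distance recoverable robust shortest path problem with Γ-scenarios, a path is fixed, at most Γ arc costs rise, and the path may then be repaired with at most k new arcs. We ask how much of the graph has to be kept available for these repairs. For unrestricted repairs of arc failures, Menger's theorem gives the answer, but it breaks down once k is bounded. We prove a substitute for acyclic graphs. Every path has a backup network that attains its recovery cost up to a factor of 1+ε and crosses each cut of a given topological order in a number of arcs that depends only on k, Γ, and ε. For acyclic graphs and all fixed k and Γ, this yields a polynomial-time approximation scheme, and an exact polynomial algorithm if the scenarios only model arc failures. Unless **P** = **NP**, both parameters have to be fixed: on acyclic graphs the problem is not approximable for Γ = 2 and arbitrary k, nor for k = 1 and arbitrary Γ. For Γ = 1 and fixed k the scheme is fully polynomial, whereas the case Γ = 2, k = 3 is strongly **NP**-hard.

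**Keywords:** recoverable robustness; shortest path problem; acyclic graphs; Menger's theorem; approximation scheme

## 1. INTRODUCTION

### 1.1. Recovery from a Few Disruptions

One of the applications with which Büsing [7] motivates recoverable robust paths is a communication network. A route is paid for in advance, a fixed number of connections then become unavailable, and the operator may switch to a few new ones. Both the number of disruptions and the size of a repair are small in this setting. We study the problem under exactly this assumption, with arbitrary costs.

**Definition 1** (k-Dist-RR Shortest Path Problem with Γ-Scenarios [7]). *Let $G=(V,A)$ be a directed graph with distinct vertices $s$ and $t$. Let $c^1:A\to\mathbb N$ be first-stage costs, let $\underline c,\overline c:A\to\mathbb N$ be cost bounds with $\underline c\le\overline c$, and let $k,\Gamma\in\mathbb N$. For $F\subseteq A$, let $c^F$ equal $\overline c$ on $F$ and $\underline c$ elsewhere. For a simple $(s,t)$-path $p$, let $\mathcal P_p^k$ be the set of $(s,t)$-paths $q$ with $|q\setminus p|\le k$. The recovery cost of $p$ is*

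$$c_{RR}(p)=\max_{|F|\le\Gamma}\ \min_{q\in\mathcal P_p^k}c^F(q).$$

*The task is to minimize the total cost $c_T(p)=c^1(p)+c_{RR}(p)$.*

In [7], a deviating arc may take any cost between its bounds. By monotonicity this gives the same recovery cost. We allow parallel arcs and zero costs. We speak of a *failure instance* if $\underline c\equiv0$ and $\overline c(a)\in\{0,M\}$ for all arcs $a$ and some $M\ge1$. For large $M$, this is the communication problem described above.

On graphs with cycles the problem is not approximable unless **P** = **NP**, even for $k=2$ and $\underline c=\overline c$ [7, Corollary 4]. We therefore consider acyclic graphs. We delete all vertices that lie on no $(s,t)$-path and fix an arbitrary topological order $s=v_1,\dots,v_n=t$.

### 1.2. Backups and Their Width

Definition 1 keeps the whole graph available for repairs. Our question is how many arcs are really needed side by side.

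**Definition 2** (Backup). *A set $B\subseteq A$ is a $\theta$-backup of $p$ if, for every $F\subseteq A$ with $|F|\le\Gamma$, it contains a path $q\in\mathcal P_p^k$ with $c^F(q)\le\theta$. The width of $B$ is the maximum, over $1\le i<n$, of the number of arcs of $B$ from $\{v_1,\dots,v_i\}$ to $\{v_{i+1},\dots,v_n\}$.*

Consider a failure instance with recovery cost 0. If $k\ge n$, Menger's theorem provides $\Gamma+1$ paths, no two of which share an arc that can fail. They form a 0-backup of width at most $\Gamma+1$.

For small $k$, no bounded number of paths suffices. Let $k=\Gamma=1$, and let $G$ consist of $p$ and one parallel copy of each of its arcs. If the arcs of $p$ can fail, each of them needs its own recovery path. The width in this example is nevertheless 2. We will see that the width is the quantity that stays bounded.

### 1.3. Related Results

Recoverable robustness goes back to Liebchen et al. [13], and Γ-scenarios to Bertsimas and Sim [6], whose algorithm solves the case $k=0$. Büsing [7] solved the problem with interval scenarios on series-parallel graphs. Jackiewicz, Kasperski, and Zieliński [10] extended this to all acyclic graphs, which covers $\Gamma=0$. For Γ-scenarios they gave approximation algorithms whose factors depend on the cost data.

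With Γ-scenarios and $k$ part of the input, the problem is weakly **NP**-hard on series-parallel graphs [9]. On layered graphs it is not approximable unless **P** = **NP** [11]. In the latter reduction, both $k$ and $\Gamma$ grow with the instance. We know of no earlier constant-factor approximation for acyclic graphs with arbitrary costs and fixed $k,\Gamma\ge1$. Van den Akker et al. [3] studied a different model of local repair, in which a single failed vertex is replaced by a preassigned one.

The closest algorithmic work is that of Adjiashvili [1], see also [2]. For a fixed number of failures, he computes a cheapest subgraph of an acyclic graph in which $s$ and $t$ stay connected. His algorithm sweeps over the graph and stores a flow of value $\Gamma+1$. We use a sweep of the same kind. In our problem, however, the surviving path has to meet two length bounds, and length-bounded paths do not satisfy Menger's theorem [4, 14]. Our main task is to replace the flow argument.

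For this we use a theorem of Baswana, Choudhary, and Roditty [5], which bounds the in-degrees needed to preserve reachability under failures. We also move failures toward the source along a topological order. Kratsch et al. [12] used a related idea for multicuts in acyclic graphs.

### 1.4. Our Contribution and Outline

Section 2 contains the main combinatorial result. It concerns acyclic networks in which a single failure destroys a whole layer of at most $r$ nodes. We show that every minimal such network that survives $\Gamma$ failures has width at most $2^{4r^2\Gamma^4}$, whatever its size.

In Section 3, we deduce that every path $p$ in an acyclic graph has a $(1+\varepsilon)c_{RR}(p)$-backup whose width is bounded in terms of $k$, $\Gamma$, and $\varepsilon$. This leads to a polynomial-time approximation scheme (PTAS) for fixed $k$ and $\Gamma$, which is fully polynomial (an FPTAS) for $\Gamma=1$. Acyclic failure instances are solved exactly in polynomial time if $k$ and $\Gamma$ are fixed, or if $\Gamma=1$.

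Section 4 gives the complementary lower bounds. The table summarizes the situation for acyclic graphs and arbitrary costs, assuming **P** ≠ **NP**.

| | fixed $k\ge1$ | $k$ part of the input |
|---|---|---|
| $\Gamma=1$ | FPTAS | $n$-approximation |
| fixed $\Gamma\ge2$ | PTAS, and no FPTAS if $k\ge3$ | not approximable |
| $\Gamma$ part of the input | not approximable | not approximable [11] |

The exponents of our running times are very large. The algorithms classify the problem and are not meant for practical use.

## 2. THE WIDTH OF MINIMAL SAFE NETWORKS

### 2.1. Layered Networks

To keep the auxiliary graphs apart from $G$, we call their vertices *nodes* and their arcs *links*.

**Definition 3** (Safe Network). *A layered network is a directed graph whose nodes are partitioned into possibly empty layers $L_1,\dots,L_\ell$, $\ell\ge2$. Every link leads from a layer to some later layer, not necessarily the next one. There is a source in $L_1$ and a sink in $L_\ell$, and some of the layers $L_2,\dots,L_{\ell-1}$ are vulnerable.*

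*A route is a path from the source to the sink. A failure set is a set $F$ of at most $\Gamma$ indices of vulnerable layers. A path avoids $F$ if it has no node in $\bigcup_{i\in F}L_i$. The network is $\Gamma$-safe if every failure set is avoided by some route.*

A link *crosses* $\tau\in\{1,\dots,\ell-1\}$ if its tail lies in one of the first $\tau$ layers and its head does not. Every route contains exactly one link that crosses $\tau$. The *width* of the network is the largest number of links that cross a common index. A $\Gamma$-safe network is *minimal* if deleting any link destroys its safety.

**Theorem 4.** *Let $r\ge1$ and $\Gamma\ge0$. A minimal $\Gamma$-safe network with at most $r$ nodes in each vulnerable layer has width at most*

$$w(r,\Gamma)=2^{4r^2\Gamma^4}.$$

The proof uses one result from the literature.

**Theorem 5** (Baswana, Choudhary, and Roditty [5]). *Let $D$ be a directed graph with a root, and let $\lambda\ge1$ be an integer. There is a spanning subgraph $D'$ with all in-degrees at most $2^\lambda$ such that, for every set $Z$ of at most $\lambda$ arcs, the same vertices are reachable from the root in $D-Z$ and in $D'-Z$.*

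We need it in the following form.

**Lemma 6.** *Let $X$ be a set of links that cross an index $\sigma$, and let $\lambda\ge1$. There is a set $X'\subseteq X$ with $|X'|\le2^\lambda$ that has the following property. Let $Z$ have at most $\lambda$ elements, each of which is a link or a node of a layer after $L_\sigma$. If some path to the sink starts with a link of $X$ and misses $Z$, then some path to the sink starts with a link of $X'$ and misses $Z$.*

**Proof.** Take the subgraph induced by the layers after $L_\sigma$. Add the links of $X$, with their tails replaced by one new node $z$. Split every node other than $z$ into an entry and an exit joined by an arc, and subdivide all links so that no parallel arcs remain. Deleting a node or a link now amounts to deleting one arc. Reverse all arcs and apply Theorem 5, with the exit of the sink as the root. Let $X'$ consist of the links of $X$ whose arc into $z$ is kept in $D'$. ∎

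### 2.2. Counting Forced Links

A failure set $F$ *forces* a link $e$ if every route that avoids $F$ uses $e$. In a minimal safe network every link is forced by some failure set. The next lemma shows that if many forced links cross one index, then a single layer takes part in forcing a fixed fraction of them.

**Lemma 7.** *Let $\Gamma\ge1$, and consider a $\Gamma$-safe network with at most $r$ nodes in each vulnerable layer. Fix an index $\tau$ and an integer $m\ge1$. Suppose that, for each index $i$, at most $m$ links crossing $\tau$ are forced by failure sets that contain $i$. Then at most $2^{4r^2\Gamma^3}m$ links crossing $\tau$ are forced by any failure set.*

**Proof.** Put $\lambda=r\Gamma$ and $h=2^\lambda$. For $1\le j\le\Gamma$, a *$j$-family* consists of a set $E$ of links crossing $\tau$, an index $\sigma\le\tau$, and, for every $e\in E$, a failure set $F_e$ that forces $e$ and has exactly $j$ elements in $\{1,\dots,\sigma\}$. Let $\nu_j$ be the largest size of $E$ in a $j$-family, and let

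$$M_j=m+\nu_1+\dots+\nu_{j-1}.$$

The main step is to prove

$$\nu_j\le2h^\lambda M_j. \tag{2.1}$$

The idea is that a larger family would produce $\lambda+1$ paths through $\lambda$ nodes, no two of which may share one of these nodes.

Fix a $j$-family. Split each $F_e$ into its early part $K_e=F_e\cap\{1,\dots,\sigma\}$ and its late part $H_e=F_e\setminus K_e$. Call a link $f$ that crosses $\sigma$ an *escape for $e$* if some path to the sink starts with $f$, avoids $H_e$, and does not use $e$. We note the following fact.

(∗) *If $f$ is an escape for $e$, then no path from the source to the tail of $f$ avoids $K_e$.*

Indeed, such a path lies in the first $\sigma$ layers. Hence it avoids $H_e$, and it does not use $e$ because $\sigma\le\tau$. Continuing along the escape would give a route that avoids $F_e$ and does not use $e$.

We construct nonempty sets $E=E_0\supseteq E_1\supseteq\cdots$, and perform step $i$ whenever $|E_{i-1}|>M_j$. In this step, choose $g_i\in E_{i-1}$ such that $\sigma_i=\max K_{g_i}$ is as small as possible. Then discard two kinds of links from $E_{i-1}$.

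1. Discard every link that is forced by some failure set containing $\sigma_i$. There are at most $m$ of these. Every other $e\in E_{i-1}$ has $\sigma_i\notin K_e$, and thus $\max K_e>\sigma_i$ by the choice of $g_i$.
2. Among the other links, discard every $e$ with $\min K_e<\sigma_i$. For such a link, $F_e$ has between $1$ and $j-1$ elements in $\{1,\dots,\sigma_i\}$. Grouped by this number, these links form families with index $\sigma_i$. So there are at most $\nu_1+\dots+\nu_{j-1}$ of them.

At least $|E_{i-1}|-M_j>0$ links remain, and each remaining link $e$ satisfies

$$\min K_e>\max K_{g_i}. \tag{2.2}$$

Let $X$ be the set of links crossing $\sigma$ whose tail can be reached from the source by a path that avoids $K_{g_i}$. Consider a remaining link $e$. The set $K_{g_i}\cup H_e$ has the same size as $F_e$, so it is a failure set. As it contains $\sigma_i$, it does not force $e$. Hence some route avoids $K_{g_i}\cup H_e$ and does not use $e$. The link of this route that crosses $\sigma$ lies in $X$ and is an escape for $e$.

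The link $e$ and the nodes of the layers in $H_e$ are at most $r(\Gamma-1)+1\le\lambda$ objects. By Lemma 6, a single set $X'\subseteq X$ of size at most $h$ contains an escape for every remaining link. Choose $f_i\in X'$ to be an escape for as many remaining links as possible, and let $E_i$ be the set of these links. Then $E_i\ne\emptyset$ and

$$|E_{i-1}|\le M_j+h|E_i|. \tag{2.3}$$

To finish the step, fix a path $P_i$ from the source to the tail of $f_i$ that avoids $K_{g_i}$.

We claim that there are at most $\lambda$ steps. Otherwise, pick $e\in E_{\lambda+1}$. Each of $f_1,\dots,f_{\lambda+1}$ is an escape for $e$. By (∗), each of $P_1,\dots,P_{\lambda+1}$ meets a layer in $K_e$. These layers have at most $\lambda$ nodes in total, so two paths $P_i$ and $P_{i'}$ with $i<i'$ share one of these nodes, say $v$.

Follow $P_{i'}$ from the source to $v$, and then $P_i$ to the tail of $f_i$. The first part avoids $K_{g_{i'}}$ by the choice of $P_{i'}$. The second part visits only layers of index at least $\min K_e$. Since $e\in E_{i'}$, it also avoids $K_{g_{i'}}$, by (2.2). But $g_{i'}\in E_{i'-1}\subseteq E_i$, so $f_i$ is an escape for $g_{i'}$. This contradicts (∗) and proves the claim.

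Thus $|E_i|\le M_j$ for some $i\le\lambda$. From (2.3) we get $|E|\le(1+h+\dots+h^\lambda)M_j$, which implies (2.1).

By (2.1), we have $M_{j+1}\le(1+2h^\lambda)M_j\le2^{\lambda^2+2}M_j$. Therefore

$$\nu_1+\dots+\nu_\Gamma=M_{\Gamma+1}-m\le\bigl(2^{(\lambda^2+2)\Gamma}-1\bigr)m.$$

Taking $\sigma=\tau$, this bounds the number of links crossing $\tau$ that are forced by a set with an element at most $\tau$. Reversing the network gives the same bound for sets with an element greater than $\tau$. The empty set forces at most one link crossing $\tau$, because a route exists. The total is at most $2^{1+(\lambda^2+2)\Gamma}m\le2^{4\lambda^2\Gamma}m=2^{4r^2\Gamma^3}m$. ∎

**Proof of Theorem 4.** We show by induction on $\Gamma$ that in any $\Gamma$-safe network with at most $r$ nodes per vulnerable layer, at most $w(r,\Gamma)$ forced links cross any index $\tau$. For $\Gamma=0$, a forced link lies on every route, so the bound is 1.

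Let $\Gamma\ge1$, and let $L_i$ be vulnerable. Deleting the nodes of $L_i$ leaves a $(\Gamma-1)$-safe network. Suppose that a failure set $F\ni i$ forces $e$. Some route avoids $F$, and it uses $e$. So $e$ belongs to the smaller network, where it is forced by $F\setminus\{i\}$. Hence Lemma 7 applies with $m=w(r,\Gamma-1)$. The bound follows from $(\Gamma-1)^4+\Gamma^3\le\Gamma^4$. ∎

## 3. NARROW BACKUPS AND ALGORITHMS

Throughout this section $G$ is acyclic and $k,\Gamma\ge1$. In the algorithms we may assume $k\le n$.

### 3.1. From Recovery Paths to a Layered Network

Fix an $(s,t)$-path $p$ and an integer $\theta\ge0$. Let $d(a)=0$ for $a\in p$ and $d(a)=1$ otherwise. A *label* is an element of

$$\Lambda=\{0,\dots,k\}\times\{0,\dots,\theta\}.$$

It bounds the number of new arcs and the cost used so far. Labels are compared componentwise.

For $F\subseteq A$, an *$F$-labeling* of an $(s,t)$-path $q$ assigns labels $x_v\in\Lambda$ to its vertices such that $x_s=(0,0)$, $x_t=(k,\theta)$, and

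$$x_v\ge x_u+\bigl(d(a),c^F(a)\bigr)\qquad\text{for all }a=(u,v)\in q. \tag{3.1}$$

Such a labeling exists if and only if $q\in\mathcal P_p^k$ and $c^F(q)\le\theta$.

We define a layered network $N(p,\theta)$. It has a layer $\{v\}\times\Lambda$ for every vertex $v$ and a layer $\{a\}\times\Lambda$ for every arc $a$. The vertex layers appear in topological order, and each is directly followed by the layers of the arcs leaving that vertex. The arc layers are the vulnerable ones, so we identify failure sets with subsets of $A$. The source is $(s,(0,0))$ and the sink is $(t,(k,\theta))$. Every arc $a=(u,v)$ contributes its own copies of the following links, for $x,y\in\Lambda$:

- a link from $(u,x)$ to $(a,x)$;
- a link from $(a,x)$ to $(v,y)$ if $y\ge x+(d(a),\underline c(a))$;
- a direct link from $(u,x)$ to $(v,y)$ if $y\ge x+(d(a),\overline c(a))$.

A route that avoids $F$ projects to a path with an $F$-labeling. Conversely, a path with an $F$-labeling lifts to a route that avoids $F$: use the direct link for $a\in F$, and pass through the layer of $a$ for $a\notin F$. Hence $N(p,\theta)$ is $\Gamma$-safe if and only if $c_{RR}(p)\le\theta$.

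The layers of this network are too large for Theorem 4. We therefore select a few labels at every vertex.

**Definition 8** (Palette). *An $r$-palette for $(p,\theta)$ consists of sets $\Lambda_v\subseteq\Lambda$ of size at most $r$, one for each $v\ne t$, such that for every $F\subseteq A$ with $|F|\le\Gamma$, some $(s,t)$-path has an $F$-labeling with $x_v\in\Lambda_v$ at all its vertices $v\ne t$.*

**Lemma 9.** *If $(p,\theta)$ has an $r$-palette, then $N(p,\theta)$ has a $\Gamma$-safe subnetwork of width at most $w(r,\Gamma)$, and $p$ has a $\theta$-backup of width at most $w(r,\Gamma)$.*

**Proof.** Keep the sink, the nodes $(v,x)$ with $x\in\Lambda_v$, and the nodes $(a,x)$ with $a=(u,v)$ and $x\in\Lambda_u$. The resulting network is $\Gamma$-safe, and its layers have at most $r$ nodes. Delete links until it is minimal, and call the result $C$. By Theorem 4, its width is at most $w(r,\Gamma)$.

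Let $B$ be the set of arcs $a=(u,v)$ that contribute to $C$ a link ending in the layer of $v$. Routes of $C$ project to paths in $B$, so $B$ is a $\theta$-backup. If $a\in B$ leaves $\{v_1,\dots,v_i\}$, then this link crosses the index just before the layer of $v_{i+1}$. Different arcs contribute different links, so $B$ is no wider than $C$. ∎

A palette depends on the unknown path $p$. The following algorithm only needs to know a bound on its size.

**Lemma 10.** *Fix $r$ and $\Gamma$. There is an algorithm that, given an acyclic instance and an integer $\theta\ge0$, returns either a path $p$ with $c_{RR}(p)\le\theta$ or nothing. If $(p^*,\theta)$ has an $r$-palette for some path $p^*$, it returns a path with $c^1(p)\le c^1(p^*)$. Its running time is polynomial in $\theta$ and the input size, also if $k$ is part of the input.*

**Proof.** Let $w=w(r,\Gamma)$. By Lemma 9, it suffices to minimize $c^1(p)$ over all pairs $(p,C)$ in which $C$ is a $\Gamma$-safe subnetwork of $N(p,\theta)$ of width at most $w$. The layers $L_1,\dots,L_\ell$ do not depend on $p$, and we choose $p$ and $C$ together, layer by layer.

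The *state* at an index $\tau<\ell$ is a triple $(b,W,\mathcal F)$:

- $b$ is the unique arc of $p$ whose tail has its layer among $L_1,\dots,L_\tau$ and whose head does not;
- $W$ is the set of links of $C$ that cross $\tau$;
- $\mathcal F$ is the set of pairs $(|F|,W_F)$, where $F$ ranges over the failure sets within the first $\tau$ layers. Here $W_F$ consists of the links of $W$ whose tail can be reached from the source by a path in $C$ that avoids $F$.

The links leaving $L_\tau$ are contributed by arcs that leave the last vertex whose layer has index at most $\tau$. Such an arc lies on $p$ if and only if it equals $b$. So $b$ determines which links leave $L_\tau$ in $N(p,\theta)$.

For $\tau=1$, choose an arc $b$ leaving $s$, at cost $c^1(b)$, and a set $W$ of at most $w$ links leaving $L_1$. The set $\mathcal F$ contains the single pair $(0,X)$, where $X$ consists of the links of $W$ that leave the source.

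To pass from $\tau$ to $\tau+1<\ell$, proceed as follows.

1. If $L_{\tau+1}$ is the layer of the head of $b$, replace $b$ by any arc leaving this vertex and pay its first-stage cost.
2. Remove from $W$ the links that enter $L_{\tau+1}$. Add any links that leave $L_{\tau+1}$, subject to $|W|\le w$.
3. For each old pair $(j,X)$, let $X^-$ be the set of links of $X$ that were not removed. Let $X^+$ be the set of added links whose tail is the head of a link of $X$. Put $(j,X^-\cup X^+)$ into the new set $\mathcal F$. If $L_{\tau+1}$ is vulnerable and $j<\Gamma$, also put $(j+1,X^-)$ into it.

The two pairs in Step 3 describe the cases in which $L_{\tau+1}$ survives and fails. By induction, $\mathcal F$ always has the stated meaning. Complete sequences of choices correspond to the pairs $(p,C)$ in which $C$ has width at most $w$, and their cost is $c^1(p)$. The network $C$ is $\Gamma$-safe if and only if, at index $\ell-1$, every pair $(j,X)\in\mathcal F$ has a link in $X$ that ends at the sink.

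There are at most $Q=3|A||\Lambda|^2$ possible links. Hence there are at most $|A|(Q+1)^w\,2^{(\Gamma+1)2^w}$ states per index, which is polynomial because $w$ is a constant. A shortest path computation in the graph of states finds the best pair. ∎

### 3.2. Fixed k and Γ

Rounding every arc cost would give few labels, but the errors would add up along a long path. We avoid this by aligning the labels with the cost accumulated along $p$. An error then arises only on a new or a deviating arc.

**Theorem 11.** *Let $G$ be acyclic and $0<\varepsilon\le1$. Let $p$ be an $(s,t)$-path, and put $R=c_{RR}(p)$, $\theta=R+\lfloor\varepsilon R\rfloor$, and*

$$r=\left\lfloor(k+1)\left(\frac{2(k+\Gamma)}{\varepsilon}+1\right)\right\rfloor.$$

*Then $(p,\theta)$ has an $r$-palette. In particular, $p$ has a $(1+\varepsilon)c_{RR}(p)$-backup of width at most $w(r,\Gamma)$.*

**Proof.** Put $\eta=\lfloor\varepsilon R/(k+\Gamma)\rfloor+1$. For a vertex $v$ on $p$, let $\varphi(v)$ be the $\underline c$-cost of the subpath of $p$ from $s$ to $v$. For all other vertices, let $\varphi(v)=0$. Define

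$$\Lambda_v=\{(\kappa,\gamma)\in\Lambda:\ \gamma\equiv\varphi(v)\pmod\eta\}.$$

Since $\theta\le2R$ and $\eta>\varepsilon R/(k+\Gamma)$, we have $\theta/\eta\le2(k+\Gamma)/\varepsilon$. Hence $|\Lambda_v|\le r$.

Given $F$ with $|F|\le\Gamma$, choose $q\in\mathcal P_p^k$ with $c^F(q)\le R$. Start with $x_s=(0,0)$. Along each arc $a=(u,v)$ of $q$, add $(d(a),c^F(a))$ to the label, and round the second component up to the nearest integer congruent to $\varphi(v)$ modulo $\eta$.

If $a\in p\setminus F$, then $c^F(a)=\varphi(v)-\varphi(u)$, so the rounding changes nothing. The path $q$ has at most $k+\Gamma$ other arcs, and on each of them the rounding adds at most $\eta-1$. The total increase is at most $\lfloor\varepsilon R\rfloor$, so all labels lie in $\Lambda$. Raising the last label to $(k,\theta)$ gives the required $F$-labeling. The backup is supplied by Lemma 9. ∎

**Theorem 12.** *For all fixed $k$ and $\Gamma$, the k-Dist-RR shortest path problem with Γ-scenarios on acyclic graphs has a PTAS. Its failure instances can be solved exactly in polynomial time.*

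**Proof.** Fix $0<\varepsilon\le1$, and take $r$ from Theorem 11. For each $\mu\in\{1,2,4,\dots\}$ with $\mu\le\max\{1,\overline c(A)\}$, form the instance $I_\mu$ with cost bounds $\lceil\underline c/\mu\rceil$ and $\lceil\overline c/\mu\rceil$ and unchanged first-stage costs. Apply Lemma 10 to $I_\mu$ for every integer $0\le\theta\le8n/\varepsilon$. A path $p$ returned for $(\mu,\theta)$ satisfies

$$c_T(p)\le c^1(p)+\mu\theta \tag{3.2}$$

in the original instance. Output the path for which the right-hand side is smallest. The running time is polynomial.

Let $p^*$ be optimal, and let $R=c_{RR}(p^*)$. Let $\mu$ be the largest power of two not exceeding $\max\{1,\varepsilon R/n\}$. This value is tried, because $R\le\overline c(A)$. Let $R_\mu$ be the recovery cost of $p^*$ in $I_\mu$. If $\mu=1$, then $R_\mu=R$. Otherwise, $\mu R_\mu\le R+n\mu\le(1+\varepsilon)R$. In both cases, $2\mu>\varepsilon R/n$ gives $R_\mu\le4n/\varepsilon$.

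Thus the threshold $\theta=R_\mu+\lfloor\varepsilon R_\mu\rfloor$ is tried as well. By Theorem 11 and Lemma 10, this run returns a path $p$ with

$$c^1(p)+\mu\theta\le c^1(p^*)+(1+\varepsilon)^2R\le(1+3\varepsilon)\,c_T(p^*).$$

In a failure instance, every recovery cost lies in $\{0,M,\dots,\Gamma M\}$. Divide the cost bounds by $M$ and try $\theta=0,\dots,\Gamma$. Whenever the recovery cost of a path is at most $\theta$, the sets $\Lambda_v=\Lambda$ form a palette of size at most $(k+1)(\Gamma+1)$. Minimizing (3.2) with $\mu=M$ therefore gives an optimal path. ∎

### 3.3. A Single Deviation

For $\Gamma=1$, small palettes exist without any rounding.

**Lemma 13.** *If $\Gamma=1$ and $c_{RR}(p)\le\theta$, then $(p,\theta)$ has a palette of size at most $2(\min\{k,\theta\}+1)$.*

**Proof.** Assign the vector $\psi(q)=(d(q),\underline c(q))$ to every path $q$. Call $q$ *efficient* if $\psi(q)$ is minimal among the vectors of all paths with the same ends. Subpaths of efficient paths are efficient. Let $\Lambda_v$ consist of the labels of the form $\psi(q)$ for an efficient $(s,v)$-path $q$, and those of the form $(k,\theta)-\psi(q)$ for an efficient $(v,t)$-path $q$. This is a union of two antichains in $\Lambda$, each of size at most $\min\{k,\theta\}+1$.

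An $F$-labeling is also an $\emptyset$-labeling, so it suffices to treat $F=\{a\}$. Let $v_i$ be the tail of $a$. Choose $q\in\mathcal P_p^k$ with $c^F(q)\le\theta$, and let $(y,z)$ be the arc of $q$ that leaves $\{v_1,\dots,v_i\}$. No $(s,y)$-path and no $(z,t)$-path contains $a$. We may therefore replace the parts of $q$ before $y$ and after $z$ by efficient paths whose vectors are no larger.

Label each vertex up to $y$ by the vector of the prefix ending there. Label each vertex from $z$ on by $(k,\theta)$ minus the vector of the suffix starting there. Then (3.1) holds with equality on all arcs other than $(y,z)$. On $(y,z)$ it holds because $d(q)\le k$ and $c^F(q)\le\theta$. ∎

**Corollary 14.** *Let $\Gamma=1$, and let $G$ be acyclic. For fixed $k$, the problem has an FPTAS. If $k$ is part of the input, failure instances can be solved exactly and general instances can be approximated within a factor of $n$, both in polynomial time.*

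**Proof.** For fixed $k$, run the scheme of Theorem 12 with $r=2(k+1)$. This value does not depend on $\varepsilon$, so the running time is polynomial in $1/\varepsilon$. For failure instances we have $\theta\le1$, so $r=4$ suffices for every $k$.

For general instances, try every $\delta$ that is 0 or one of the cost bounds. Replace all bounds that are at most $\delta$ by 0 and all others by 1, and apply Lemma 10 with $\theta=0$ and $r=2$. A returned path $p$ has original total cost at most $c^1(p)+n\delta$, and we minimize this bound. Let $p^*$ be optimal. For the largest tried $\delta\le c_{RR}(p^*)$, the modified recovery cost of $p^*$ is 0. The bound for this run is at most $n\,c_T(p^*)$. ∎

## 4. LOWER BOUNDS

### 4.1. Two Deviations

As in [11], the first-stage path in our reduction encodes a truth assignment, and a recovery path can afford an arc of a literal only if it lies on the first-stage path. The new point is that two deviations suffice to test any one of the clauses.

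**Theorem 15.** *Fix $\Gamma\ge2$, and consider acyclic graphs.*

1. *For every fixed $k\ge3$, the problem is strongly* **NP***-hard and has no FPTAS unless* **P** = **NP**.
2. *If $k$ is part of the input, it is* **NP***-hard to decide whether the optimum is 0, even if all costs lie in $\{0,1\}$. Hence the problem is not approximable unless* **P** = **NP**.

**Proof.** We first let $\Gamma=2$, and $k=3$ in Part 1. Take a 3-SAT formula with clauses $C_1,\dots,C_m$, $m\ge2$.

Create a left chain $s=u_0,\dots,u_m$ with arcs $e_i=(u_{i-1},u_i)$, and a right chain $u'_0,\dots,u'_m=t$ with arcs $f_i=(u'_{i-1},u'_i)$. Join $u_m$ to $u'_0$ by a series of gadgets, one per variable. A gadget consists of two parallel paths, one per literal. Such a path alternates between *connectors* and *literal arcs*, begins and ends with a connector, and has one literal arc for each clause containing the literal.

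All these arcs have first-stage cost 0. Their cost intervals are $[0,M]$ on the chains, $[M,M]$ on connectors, and $[0,0]$ on literal arcs. Next, add the following *spare arcs*, each with a length:

- a bypass of length $i$ parallel to $e_i$, and a bypass of length $m+1-i$ parallel to $f_i$;
- a bridge $(u_m,u'_0)$ of length 1;
- for each literal arc $(y,z)$ belonging to clause $C_i$, arcs $(u_{i-1},y)$, $(z,z')$, and $(z',u'_i)$ of lengths $1$, $1$, and $m-1$, where $z'$ is a new vertex.

We call $u_{i-1},y,z,z',u'_i$ a *passage* of $C_i$. The graph is acyclic. From it we obtain two instances.

- In $I_1$, let $k=3$ and $M=m+2$. A spare arc has first-stage cost $M$, and both of its cost bounds equal its length. The threshold is $\theta=m+1$.
- In $I_2$, let $k=m+1$ and $M=1$. A spare arc is replaced by a path with as many arcs as its length, each with first-stage cost 1 and interval $[0,0]$. The threshold is $\theta=0$.

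We show that in both instances the optimum is at most $\theta$ if and only if the formula is satisfiable.

(⇒): Let $c_T(p)\le\theta$. Then $p$ uses no spare arc, so it selects one literal of each variable. Set the selected literals to true. Fix $j$, let $F=\{e_j,f_j\}$, and let $q\in\mathcal P_p^k$ satisfy $c^F(q)\le\theta$.

The path $q$ uses no connector and no arc of $F$. In both instances, its spare arcs have total length at most $m+1$. If $q$ used the bridge, it would need the bypasses of $e_j$ and $f_j$, for a total length of at least $m+2$. So $q$ uses a passage of some clause $C_i$.

The spare arcs of this passage already account for $k$ new arcs. Hence the literal arc of the passage lies on $p$, and $q$ uses no bypass. In particular, $q$ contains $e_1,\dots,e_{i-1}$ and $f_{i+1},\dots,f_m$. As $q$ misses $F$, we get $i=j$. Thus $C_j$ is satisfied.

(⇐): Let $p$ be the path without spare arcs that selects the literals of a satisfying assignment, and let $|F|\le2$. Let $i$ be the smallest index with $e_i\in F$, or $m$ if there is none. Let $j$ be the largest index with $f_j\in F$, or 1 if there is none.

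If $j\le i$, follow the left chain to $u_{i-1}$, take a passage of $C_i$ whose literal arc lies on $p$, and finish on the right chain. If $i<j$, then $F=\{e_i,f_j\}$. In this case, follow the chains and use the bridge and the two bypasses, whose total length is $i+1+(m+1-j)\le m+1$. Either path misses the connectors and the chain arcs in $F$, and it leaves $p$ only on three spare arcs of total length at most $m+1$. Hence $c_T(p)\le\theta$ in both instances.

All numbers are polynomially bounded, and an FPTAS with $\varepsilon=1/(m+2)$ would decide whether the optimum of $I_1$ is at most $m+1$.

For fixed $k>3$, subdivide each arc $(z,z')$ of $I_1$ into $k-2$ spare arcs, one of length 1 and the others of length 0. A passage then again has exactly $k$ spare arcs. For $\Gamma>2$, add $\Gamma-2$ arcs $(s,t)$ with first-stage cost $M$ and interval $[0,M]$. A scenario allows a recovery path of cost 0 unless it raises all of these arcs. If it does, none of them is usable within the threshold, and at most two deviations are left. ∎

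For a satisfiable formula, the proof shows that every $\theta$-backup of $p$ contains a passage of each clause. All passages begin on the left chain, before $u_m$, and lead directly to a vertex after $u_m$. So the backup has width at least $m$. Instance $I_1$ therefore shows that no bound as in Theorem 11 holds for $\varepsilon=0$, even if $k=3$ and $\Gamma=2$. Instance $I_2$ shows that for $\Gamma=2$ the bound has to grow with $k$.

### 4.2. Many Deviations

Finally, the exponent of the running time has to depend on $\Gamma$.

**Theorem 16.** *Fix $k\ge1$. For acyclic failure instances with $\Gamma$ part of the input, deciding whether the optimum is 0 is* **NP***-hard, and* **W[1]***-hard with parameter $\Gamma$.*

**Proof.** We reduce from the problem of deciding whether a simple graph $H$ has a clique of size $h$. It is **NP**-hard, and **W[1]**-hard with parameter $h$ [8].

Between $s$ and $t$, place in series $h$ left gadgets, an arc $g$, and $h$ right gadgets. Each gadget consists of parallel two-arc paths, one for each vertex $u$ of $H$. Denote their middle vertices by $x_{i,u}$ in the $i$th left gadget and by $y_{i,u}$ in the $i$th right gadget.

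Join $x_{i,u}$ to $y_{j,v}$ by a *chord*, a new path of $k$ arcs, if $i=j$ and $u=v$, or if $i\ne j$ and $uv$ is an edge of $H$. Arcs of chords have first-stage cost 1, and all other arcs have first-stage cost 0. The arc $g$ and the first arc of each chord have interval $[0,1]$. All other intervals are $[0,0]$. Put $\Gamma=h^2$.

A path $p$ of first-stage cost 0 selects one vertex of $H$ in each gadget. A recovery path that misses $g$ uses a chord and no other new arc, so both ends of this chord lie on $p$. Conversely, each chord with both ends on $p$ gives such a recovery path. Hence $c_{RR}(p)=0$ if and only if $g$ and these chords cannot all be hit by $\Gamma$ deviations, that is, if and only if there are at least $h^2$ such chords.

There is at most one such chord for each pair $(i,j)$. All $h^2$ are present if and only if the left and right selections agree and form a clique of size $h$. ∎

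## 5. CONCLUSIONS

With a bounded number of new arcs, the recovery paths of a solution can no longer be taken few or disjoint. In acyclic graphs they can still be taken from a network whose width depends only on $k$, $\Gamma$, and the accuracy. This gives a PTAS for all fixed $k$ and $\Gamma$, and an exact algorithm for failure instances. Unless **P** = **NP**, the PTAS does not extend to graphs with cycles or to either parameter being part of the input.

We leave three questions open. First, we have not determined the true growth of the width in Theorem 4. Second, for $\Gamma=1$ with $k$ part of the input, we only obtain a factor of $n$. Third, the Rent-RR model of [7] puts no bound on the number of new arcs, so the rounding in Theorem 11 does not apply. We do not know whether that model has a PTAS on acyclic graphs for fixed $\Gamma$.

## REFERENCES

[1] D. Adjiashvili, Fault-tolerant shortest paths: Beyond the uniform failure model, arXiv:1301.6299, 2013.

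[2] D. Adjiashvili, F. Hommelsheim, M. Mühlenthaler, and O. Schaudt, Fault-tolerant edge-disjoint paths: Beyond uniform faults, arXiv:2009.05382, 2020.

[3] M. van den Akker, H.L. Bodlaender, T.C. van Dijk, J. Hoogeveen, and E. van Ommeren, "Robust recoverable path using backup nodes," SOFSEM 2016, Lecture notes in computer science, Vol. 9587, Springer, Berlin, 2016.

[4] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella, Length-bounded cuts and flows, ACM Trans Algorithms 7 (2010), Article 4.

[5] S. Baswana, K. Choudhary, and L. Roditty, Fault-tolerant subgraph for single-source reachability: General and optimal, SIAM J Comput 47 (2018), 80–95.

[6] D. Bertsimas and M. Sim, Robust discrete optimization and network flows, Math Program 98 (2003), 49–71.

[7] C. Büsing, Recoverable robust shortest path problems, Networks 59 (2012), 181–189.

[8] R.G. Downey and M.R. Fellows, Fixed-parameter tractability and completeness II: On completeness for W[1], Theor Comput Sci 141 (1995), 109–131.

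[9] M. Goerigk, S. Lendl, and L. Wulf, Recoverable robust representatives selection problems with discrete budgeted uncertainty, Eur J Oper Res 303 (2022), 567–580.

[10] M. Jackiewicz, A. Kasperski, and P. Zieliński, Recoverable robust shortest path problem under interval budgeted uncertainty representations, arXiv:2401.05715.

[11] M. Jackiewicz, A. Kasperski, and P. Zieliński, Computational complexity of the recoverable robust shortest path problem in acyclic digraphs under interval budgeted uncertainty, arXiv:2410.09425.

[12] S. Kratsch, M. Pilipczuk, M. Pilipczuk, and M. Wahlström, Fixed-parameter tractability of multicut in directed acyclic graphs, SIAM J Discrete Math 29 (2015), 122–144.

[13] C. Liebchen, M.E. Lübbecke, R.H. Möhring, and S. Stiller, "The concept of recoverable robustness, linear programming recovery, and railway applications," Robust and online large-scale optimization, Lecture notes in computer science, Vol. 5868, Springer, Berlin, 2009, pp. 1–27.

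[14] L. Lovász, V. Neumann-Lara, and M. Plummer, Mengerian theorems for paths of bounded length, Period Math Hungar 9 (1978), 269–276.
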